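# A Short Proof of the Single-Setting Guarantee for Collision-Based Nonlinear Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear quantities such as $\operatorname{tr}(O\rho^t)$ can be estimated by counting repeated outcomes in random measurement bases, and in large dimension one basis is enough. Li, Chen, Qin, Yang, and Zhou proved this with Weingarten calculus and an enumeration of overlapping collisions. We give a short proof that needs neither. The correlation between two directions of a random frame is a bounded, low-degree polynomial in their squared overlap. That overlap is $0$ for orthogonal directions and $1/d$ on average for independent ones, so the two cases are almost the same. The variance of the estimator is then controlled by a single outcome. We recover the full theorem, with the same protocol, design order, and resource scaling.

---

The moments $p_t=\operatorname{tr}(\rho^t)$ of a quantum state determine its integer Rényi entropies, and the weighted moments $\operatorname{tr}(O\rho^t)$ underlie virtual cooling and purification. Randomized measurements give access to such quantities one copy at a time [1,2]. Li *et al.* [3] recently introduced *collision-based nonlinear estimation* (CBNE), which covers every fixed order and every bounded observable. Their main theorem shows that a single measurement setting suffices once the dimension is large compared with $\max\{\operatorname{tr}(O_0^2),1\}/\epsilon^2$. Here $O_0$ is the traceless part of $O$ and $\epsilon$ is the target error.

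The difficulty is that the vectors of a random basis are not independent. One must show that averaging over them still suppresses the variance by a factor of the dimension. Reference [3] does this by expanding their joint moments in Weingarten functions and separating the leading permutations from the rest.

In this work we bound those joint moments without computing them. The only Haar integral we evaluate is the single-vector formula that already defines the protocol. The theorem is due to Ref. [3], and our contribution is its proof.

*The protocol in terms of outcome counts*—Let $\rho$ be a state on $\mathbb C^d$ with $d\ge2$, let $O$ be Hermitian, and put $O_0=O-\operatorname{tr}(O)\mathbb 1/d$. CBNE draws $N_U$ independent unitaries from an ensemble $\mathcal E$. For each unitary $U$, it measures $N_M$ copies of $\rho$ in the basis $|u_b\rangle=U^\dagger|b\rangle$, $b=0,\dots,d-1$.

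Let $n_b$ be the number of shots with outcome $b$. Write $(n)_k=n(n-1)\cdots(n-k+1)$ and $\kappa_k=\binom{d+k-1}{k}$. Outcome $b$ produces $\binom{n_b}{k}$ collisions of order $k$, so the estimators of Ref. [3] are

$$
\hat M_k=\frac{\kappa_k}{d}\sum_b\frac{(n_b)_k}{(N_M)_k},
\qquad
\hat\Gamma_k(A)=\frac{\kappa_{k+1}}{d}\sum_b\frac{(n_b)_k}{(N_M)_k}\,\langle u_b|A|u_b\rangle .
\tag{1}
$$

Denote by $\hat\zeta_k$ and $\hat\xi_k$ the averages of $\hat M_k$ and $\hat\Gamma_k(O_0)$ over the $N_U$ settings. They estimate

$$
\zeta_k=\operatorname{tr}\big[\Pi_k\,\rho^{\otimes k}\big],
\qquad
\xi_k=\operatorname{tr}\big[\Pi_{k+1}(\rho^{\otimes k}\otimes O_0)\big],
\tag{2}
$$

where $\Pi_k$ projects onto the symmetric subspace of $k$ copies.

*From counts to nonlinear functions*—Set $a_j=\operatorname{tr}(O_0\rho^j)$ and $\zeta_0=1$. As verified in Supplementary Material (SM) Sec. S1,

$$
k\,\zeta_k=\sum_{j=1}^k p_j\,\zeta_{k-j},
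\qquad
(k+1)\,\xi_k=\sum_{j=1}^k a_j\,\zeta_{k-j}.
\tag{3}
$$

These are the polynomial relations of Ref. [3], written recursively. The protocol inserts $\hat\zeta_k,\hat\xi_k$ into Eq. (3) and solves for $\hat p_k,\hat a_k$ in the order $k=1,\dots,t$. It outputs $\hat p_k$ and $\hat o_k=\hat a_k+\operatorname{tr}(O)\hat p_k/d$.

**Theorem 1** (Li *et al.* [3, Theorem 1]). *For each integer $t\ge1$ there is a constant $c(t)$ with the following property. Let $\|O\|\le1$ and $0<\epsilon,\delta<1$, and define*

$$
\mathfrak B=\max\{\operatorname{tr}(O_0^2),1\},\qquad \Xi=\frac{\mathfrak B}{d\epsilon^2}.
$$

*Assume that $\mathcal E$ is a unitary $2(t+1)$-design and that*

$$
N_U\ge\max\{1,c_1\Xi\},\qquad N_M\ge c_2\,d\,\min\{\Xi^{1/t},1\},
\tag{4}
$$

*where $c_1=c_2=c(t)/\delta$. Then, with probability at least $1-\delta$,*

$$
|\hat p_k-\operatorname{tr}(\rho^k)|\le\epsilon
\quad\text{and}\quad
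|\hat o_k-\operatorname{tr}(O\rho^k)|\le\epsilon
\qquad\text{for all }k=1,\dots,t .
$$

The phrase "with high probability" in Ref. [3] refers to an arbitrary constant $\delta$. The complete proof is in SM Secs. S1–S3, and it rests on three simplifications.

**First**, orthogonal vectors are compared directly with independent ones. Let $f$ be a product of $m$ Hermitian forms, and evaluate it at two randomly rotated unit vectors with squared overlap $s$. The expected product is a polynomial $\varphi(s)$ of degree at most $m$. Cauchy–Schwarz bounds $\varphi$ on $[0,1]$, and a bounded polynomial of fixed degree has a bounded derivative. Moving from $s=0$ to a random $s$ of mean $1/d$ therefore changes $\varphi$ by only $\mathcal O(\mathbb E f^2/d)$.

**Second**, the variance is organized by outcomes instead of by tuples of shots. Sampling multiplies the joint moment of two different outcomes by a number in $[0,1]$, which is harmless. Only the second moment of one binomial count statistic remains.

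**Third**, all the targets are treated together. The estimator $\hat M_k$ is a bounded multiple of $\hat\Gamma_k(\mathbb 1/d)$, so one variance bound suffices. Solving Eq. (3) is a fixed polynomial map, so one Lipschitz constant controls all the errors.

*Conclusion*—The CBNE guarantee follows from the moments of one random vector and one binomial count, together with a derivative bound for a polynomial in one variable. No large-$d$ expansion is involved. We have not improved the rates of Ref. [3], and we do not treat its lower bound, its partial-transpose protocol, or its results for approximate designs. The comparison argument uses only symmetry and degree, so it may also help with other estimators that reuse a measurement basis.

## End Matter

*Comparison with earlier proofs*—To our knowledge, Ref. [3] contains the only previous proof of Theorem 1 for general $t$. We keep its outline: bound the variance, apply Chebyshev's inequality, and invert the moment relations. The elementary trace bounds behind our Eq. (S9) also appear there. Table I lists what changes.

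**Table I.** The steps in the two proofs.

| Step | Ref. [3], SM Secs. S2 and S3 | This work |
|---|---|---|
| Two distinct basis vectors | Double sum over $\mathrm S_{2k+2}$ and Weingarten asymptotics | Derivative of one bounded polynomial |
| Shot noise | Pairs of $k$-tuples counted by intersection size | Factorial moments of the counts |
| Moments and observables | Two variance calculations | One |
| Inversion | Two inductions on the errors | One Lipschitz constant |

At second order, Anshu, Landau, and Liu [2] draw one vector from the orthogonal complement of the other and expand fourth moments. Lee and Wadhwa [4] compute the basis fluctuation of the purity estimator exactly. Liu [5] obtains optimal copy complexities at fixed accuracy with a different, adaptive protocol, and cites Ref. [3] for the nonadaptive upper bound.

*Origin of the ingredients*—The conclusion of our Lemma S1 is not new. Goldstein, Lebowitz, Tumulka, and Zanghì [6] control the same covariance for all square-integrable functions by determining the spectrum of the spherical Radon transform. We do not use their result, since for polynomials the short argument below is enough.

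Symmetrizing to a univariate polynomial and then bounding its derivative is the polynomial method of complexity theory [7]. It has been applied to random matrices with the inverse dimension as the variable [8,9]. Our variable is the overlap, and the dimension stays fixed. Falling factorials of counts are standard in classical Rényi entropy estimation [10], and the first relation in Eq. (3) is Newton's identity.

---

# Supplementary Material

## S1. Preliminaries

This section collects the standard facts that we use. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm. For a function $f$ on $\mathbb C^d$, $\mathbb Ef$ is its mean at a uniformly random unit vector. An ensemble is a unitary $r$-design if it reproduces the Haar average of every polynomial of degree at most $r$ in the entries of $U\otimes\overline U$.

*One random vector.* A uniform unit vector $x$ satisfies $\mathbb E(|x\rangle\langle x|)^{\otimes m}=\Pi_m/\kappa_m$ [11]. Since $\Pi_m$ is the average of the permutation operators,

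$$
\kappa_m\,\mathbb E\prod_{i=1}^m\langle x|A_i|x\rangle
=\operatorname{tr}\Big[\Pi_m\bigotimes_{i=1}^mA_i\Big]
=\frac1{m!}\sum_{\pi\in\mathrm S_m}\ \prod_{\text{cycles }(i_1\cdots i_r)\text{ of }\pi}\operatorname{tr}(A_{i_1}\cdots A_{i_r}).
\tag{S1}
$$

Note that $d^m/m!\le\kappa_m\le d^m$.

To obtain Eq. (3), take $A_1=\dots=A_k=\rho$ and $A_{k+1}=A$. There are $(k)_j$ cycles through $k+1$ with $j$ further indices, and the permutations of the remaining indices contribute $(k-j)!\,\zeta_{k-j}$. Hence

$$
(k+1)\operatorname{tr}\big[\Pi_{k+1}(\rho^{\otimes k}\otimes A)\big]=\sum_{j=0}^k\operatorname{tr}(A\rho^j)\,\zeta_{k-j}.
$$

The choice $A=\rho$, with $k-1$ in place of $k$, gives the first relation. The choice $A=O_0$ gives the second.

*Bounded polynomials.* Differentiation is a linear map on the finite-dimensional space of real polynomials of degree at most $m$, so it is bounded. That is, there is a constant $L_m$ such that every such polynomial obeys

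$$
\max_{[0,1]}|\varphi'|\le L_m\max_{[0,1]}|\varphi| .
\tag{S2}
$$

(A. A. Markov's inequality gives $L_m=2m^2$, but the value is not needed.)

*Outcome counts.* Take $N$ independent shots with outcome probabilities $q_b$. For $b\ne b'$, the product $(n_b)_j(n_{b'})_l$ counts the ordered lists of $j+l$ distinct shots in which the first $j$ give $b$ and the rest give $b'$. Thus, for $j,l\ge0$,

$$
\mathbb E\big[(n_b)_j(n_{b'})_l\big]=(N)_{j+l}\,q_b^{\,j}\,q_{b'}^{\,l}.
\tag{S3}
$$

For integers $n\ge0$ and $k\ge1$ we also have

$$
(n)_k^2\le(2k)^k\big[(n)_k+(n)_{2k}\big].
\tag{S4}
$$

Indeed, if $n<2k$ then $(n)_k\le(2k)^k$. If $n\ge2k$, then $n-i\le2k(n-k-i)$ for $0\le i<k$. This gives $(n)_k\le(2k)^k(n-k)_k$, and $(n)_k(n-k)_k=(n)_{2k}$.

## S2. Covariance of two vectors in a random basis

The following lemma replaces the Weingarten calculation.

**Lemma S1.** *Let $f(x)=\prod_{i=1}^m\langle x|A_i|x\rangle$ with each $A_i$ Hermitian. Let $V$ be a Haar-random unitary on $\mathbb C^d$, and put $u=V|0\rangle$ and $v=V|1\rangle$. Then*

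$$
\big|\operatorname{Cov}[f(u),f(v)]\big|\le\frac{L_m}{d}\,\mathbb Ef^2 .
$$

*Proof of Lemma S1.* For $0\le s\le1$, define

$$
\varphi(s)=\mathbb E\Big[f(u)\,f\big(\sqrt s\,u+\sqrt{1-s}\,v\big)\Big].
$$

Both arguments of $f$ are uniform unit vectors, so Cauchy–Schwarz gives $|\varphi(s)|\le\mathbb Ef^2$.

For real $\alpha,\beta$, the expression $\mathbb E[f(u)f(\alpha u+\beta v)]$ is a homogeneous polynomial of degree $2m$. It is even in $\alpha$, because $(-u,v)$ has the same law as $(u,v)$ and $f(-u)=f(u)$. Only the monomials $\alpha^{2j}\beta^{2(m-j)}$ occur, so $\varphi$ is a polynomial in $s$ of degree at most $m$. By Eq. (S2),

$$
|\varphi(0)-\varphi(s)|\le s\,L_m\,\mathbb Ef^2 .
\tag{S5}
$$

Up to a phase, which $f$ ignores, any unit vector $y$ has the form $\sqrt s\,|0\rangle+\sqrt{1-s}\,y'$. Here $s=|\langle0|y\rangle|^2$ and $y'$ is a unit vector orthogonal to $|0\rangle$. By Haar invariance $(u,Vy')$ has the same law as $(u,v)$, so $\mathbb E_V[f(u)f(Vy)]=\varphi(s)$.

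Now draw $y$ uniformly and independently of $V$. Then $Vy$ is uniform and independent of $u$, so $\mathbb E_y\varphi(s)=(\mathbb Ef)^2$. Also $\mathbb E_y s=1/d$ and $\varphi(0)=\mathbb E[f(u)f(v)]$. Averaging Eq. (S5) over $y$ proves the lemma. ∎

## S3. Performance of the CBNE protocol

Subsection A treats one measurement setting, and Subsection B deduces Theorem 1.

### A. Mean and variance of the collision estimators

**Lemma S2.** *Let $N=N_M\ge k\ge1$, and draw $U$ from a unitary $2(k+1)$-design. Then $\mathbb E\hat M_k=\zeta_k$ and $\mathbb E\hat\Gamma_k(O_0)=\xi_k$. If $A$ is Hermitian with $|\operatorname{tr}A|\le\sqrt{\mathfrak B}$ and $\|A\|_2\le\sqrt{\mathfrak B}$, then*

$$
\operatorname{Var}\hat\Gamma_k(A)\le C_k\,\frac{\mathfrak B}{d}\left[1+\Big(\frac dN\Big)^k\right],
\tag{S6}
$$

*where $C_k$ depends only on $k$.*

*Proof of Lemma S2.* In this proof, $\lesssim$ hides factors that depend only on $k$. Put

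$$
q_b=\langle u_b|\rho|u_b\rangle,\qquad
w_b=\langle u_b|A|u_b\rangle,\qquad
Z_b=w_b\frac{(n_b)_k}{(N)_k},\qquad
f(x)=\langle x|\rho|x\rangle^k\langle x|A|x\rangle .
$$

Then $\hat\Gamma_k(A)=\kappa_{k+1}\sum_bZ_b/d$ and $f(u_b)=q_b^kw_b$.

A product of two collision indicators involves at most $2k$ shots. Given $U$, the first two moments of the estimators are therefore polynomials of degree at most $2k+2$ in the $q_b$ and $w_b$, each of which is linear in $U\otimes\overline U$. So we may take $U$ to be Haar random, which makes the $Z_b$ exchangeable. Equation (S3) gives $\mathbb E[(n_b)_k\mid U]=(N)_k\,q_b^k$, and the stated means follow from Eq. (S1).

*Two outcomes.* Let $\theta=(N)_{2k}/(N)_k^2\in[0,1]$. By Eq. (S3), $\mathbb EZ_b=\mathbb Ef$ and $\mathbb E[Z_0Z_1]=\theta\,\mathbb E[f(u_0)f(u_1)]$. Lemma S1 with $V=U^\dagger$ then yields

$$
\operatorname{Cov}[Z_0,Z_1]
=\theta\operatorname{Cov}[f(u_0),f(u_1)]-(1-\theta)(\mathbb Ef)^2
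\le\frac{L_{k+1}}{d}\,\mathbb E[q_0^{2k}w_0^2].
\tag{S7}
$$

*One outcome.* Equations (S4) and (S3), with $\theta\le1$ and $(N)_k\ge(N/k)^k$, give

$$
\mathbb EZ_0^2\lesssim N^{-k}\,\mathbb E[q_0^kw_0^2]+\mathbb E[q_0^{2k}w_0^2].
\tag{S8}
$$

To bound these expectations, apply Eq. (S1) to $j$ copies of $\rho$ and two copies of $A$. There are three kinds of cycle:

- A cycle with no $A$ contributes $\operatorname{tr}(\rho^i)\in[0,1]$.
- A cycle with one $A$ contributes $|\operatorname{tr}(A\rho^i)|\le\max\{|\operatorname{tr}A|,\|A\|\}\le\sqrt{\mathfrak B}$.
- A cycle with both contributes $|\operatorname{tr}(A\rho^iA\rho^l)|\le\|A\rho^i\|_2\|A\rho^l\|_2\le\mathfrak B$.

Each permutation thus contributes at most $\mathfrak B$, and

$$
\mathbb E[q_0^jw_0^2]\le\frac{\mathfrak B}{\kappa_{j+2}}\le\frac{(j+2)!\,\mathfrak B}{d^{\,j+2}}.
\tag{S9}
$$

Combining Eqs. (S7)–(S9) with $\kappa_{k+1}\le d^{k+1}$, we obtain

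$$
\operatorname{Var}\hat\Gamma_k(A)
=\frac{\kappa_{k+1}^2}{d}\Big(\operatorname{Var}Z_0+(d-1)\operatorname{Cov}[Z_0,Z_1]\Big)
\lesssim d^{2k+1}\left(\frac{\mathfrak B}{N^kd^{k+2}}+\frac{\mathfrak B}{d^{2k+2}}\right),
$$

which is Eq. (S6). ∎

### B. Proof of Theorem 1

We will choose $c(t)\ge t$. Since $\Xi\ge1/d$, Eq. (4) then gives $N_M\ge t$, so Lemma S2 applies for every $k\le t$.

Both $A=O_0$ and $A=\mathbb 1/d$ satisfy its hypotheses. By Eq. (1),

$$
\hat M_k=\frac{d(k+1)}{d+k}\,\hat\Gamma_k(\mathbb 1/d),
$$

and the prefactor is at most $k+1$. So $\hat M_k$ also obeys Eq. (S6), with $C_k$ replaced by $C=\max_{k\le t}(k+1)^2C_k$.

Equation (4) implies $\Xi/N_U\le1/c_1$ and $\Xi/N_U\le\min\{\Xi,1\}$. For $1\le k\le t$, it also implies $(d/N_M)^k\le1/(c_2\min\{\Xi,1\})$. The settings are independent, so the unbiased estimators $\hat\zeta_k$ and $\hat\xi_k$ each have variance at most

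$$
C\epsilon^2\,\frac{\Xi}{N_U}\left[1+\Big(\frac d{N_M}\Big)^k\right]
\le C\epsilon^2\left(\frac1{c_1}+\frac1{c_2}\right)
=\frac{2C\delta\epsilon^2}{c(t)}.
\tag{S10}
$$

Let $z=(\zeta_k,\xi_k)_{k=1}^t$, and let $\hat z$ be its estimate. In Eq. (3), the unknowns $p_k$ and $a_k$ have coefficient $\zeta_0=1$. Solving for them therefore defines a polynomial map $F:\mathbb R^{2t}\to\mathbb R^{2t}$, depending only on $t$, such that

$$
F(z)=(p_k,a_k)_{k=1}^t,\qquad F(\hat z)=(\hat p_k,\hat a_k)_{k=1}^t .
$$

We have $0\le\zeta_k\le1$ and $|a_j|\le\|O_0\|\le2$, so Eq. (3) places $z$ in $[-2,2]^{2t}$. Let $K\ge1$ be a Lipschitz constant of $F$ on $[-3,3]^{2t}$ in the maximum norm. It depends only on $t$.

Suppose that $\|\hat z-z\|_\infty\le\epsilon/(2K)$. Then $\hat z\in[-3,3]^{2t}$, so every $\hat p_k$ and $\hat a_k$ has error at most $\epsilon/2$. Since $|\operatorname{tr}O|\le d$, every $\hat o_k$ has error at most $\epsilon$.

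By Eq. (S10), Chebyshev's inequality, and a union bound over the $2t$ coordinates,

$$
\Pr\left\{\|\hat z-z\|_\infty>\frac{\epsilon}{2K}\right\}
\le2t\cdot\frac{4K^2}{\epsilon^2}\cdot\frac{2C\delta\epsilon^2}{c(t)}
=\frac{16tK^2C}{c(t)}\,\delta .
$$

The choice $c(t)=\max\{t,16tK^2C\}$ proves Theorem 1. ∎
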